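# Worst-Case Interest Aggregation in Content-Centric Networks with LRU Caches and Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical studies suggest that Pending Interest Tables aggregate few Interests once routers cache content. We ask how far this holds over *all* popularity profiles, assuming Poisson demand and constant link delays, and we answer without the characteristic time approximation. Let σ be the number of consumer Interests issued per download delay, divided by the cache capacity. A single LRU router aggregates at most a fraction σ/(4+σ) of its Interests, and the constant 4 is optimal. For complete trees of fixed depth with LRU edge caches, we find the exact worst case at every load, in the limit of large arity and cache size. A flat catalog attains it. Finally, we construct trees of arbitrarily high arity, with cacheless edge routers, in which the parent router aggregates almost every Interest it receives. The iterative model of Dabirmoghaddam, Dehghan and Garcia-Luna-Aceves predicts that almost every one is a cache hit.

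## I. Introduction

A router in a Content-Centric Network (CCN) has two ways to stop an Interest from travelling further. It can answer from its *Content Store* (CS). If the object is already being downloaded, it can instead *aggregate* the Interest in its *Pending Interest Table* (PIT). A PIT is costly to run at line rate, so it matters how often aggregation occurs.

Dabirmoghaddam, Dehghan and Garcia-Luna-Aceves [1] studied this question with an extension of the characteristic time approximation [2], [3] and an iterative algorithm for trees of high arity. For a Zipf catalog of 140 million objects, they found that typically fewer than 5% of Interests are aggregated, mostly near the producer.

Later work treated a variant of LRU [4], renewal traffic and insertion filters [5], and timer-based hierarchies [6]. Closest to our question, Ahmadi *et al.* [5] found by approximation and simulation that the PIT becomes effective for small catalogs or high request rates. The convergence theorems [7]–[9] behind the approximation assume instantaneous downloads. Work on delayed hits [10]–[12] addresses latency and competitive ratios. To our knowledge, it has remained open *how many Interests can be aggregated when the popularity profile is unrestricted*, and *whether high arity suffices to make the algorithm of [1] accurate*.

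We address both questions under Poisson demand. Section II considers an LRU router with capacity $C$, input rate $\Lambda$ and a common constant download delay $D$. With $\sigma=\Lambda D/C$, its aggregation probability is at most $\sigma/(4+\sigma)$, for every $C$ and every profile.

Section III considers the complete trees of [1], with LRU edge caches of size $C$ and at least two router levels. Now $\Lambda$ is the consumer rate below one top-level router, and $D$ is that router's round-trip time to the producer. As the arity and $C$ grow at fixed depth and fixed $\sigma$, the largest possible fraction of aggregated Interests tends to

$$
F(\sigma)=\max_{0<c<1}\ \frac{\sigma c(1-c)^2}{1+\sigma c(1-c)} . \tag{1}
$$

In this limit, a 5% ceiling holds for all profiles precisely when $\sigma$ is below about 0.36.

Section IV shows that aggregation can lock cacheless edge routers in step. The algorithm of [1] then has an error that tends to one as the arity grows. The section also evaluates our bounds. The default network of [1] has $\sigma=3$, and with edge caching and a flat catalog it provably aggregates more than 17% of its Interests.

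## II. CCN Router with a Constant Download Delay

Consider a router with an LRU cache of capacity $C\ge1$ and a catalog of $N>C$ objects. Interests for object $i$ form independent Poisson processes of rates $\lambda_i>0$, with sum $\Lambda$. An Interest is a hit if its object is *cached*, is aggregated if it is *pending*, and is forwarded if it is *absent*. A forwarded Interest makes the object pending for a time $D>0$, after which the object enters the CS.

We say that an object is *touched* when it is hit or when its download completes. The CS holds the $C$ most recently touched objects.

All systems in this paper start empty. Long-run fractions are ratios of expected counts over $[0,t]$ as $t\to\infty$. Upper bounds hold for the upper limit and lower bounds for the lower limit.

Our reference point is the same cache with zero delay. Take independent exponential clocks of rates $\lambda_1,\dots,\lambda_N$. Let $U_i$ be the $C$-th smallest of the clocks other than $i$, and put

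$$
\mu_i=\mathbb E\,e^{-\lambda_iU_i}.
$$

This is the probability that clock $i$ is not among the $C$ smallest, which is the zero-delay miss probability of object $i$. In particular, $\sum_i(1-\mu_i)=C$.

### A. Bounding the Forwarding Rate

Downloads already in progress can push an object out of the CS, so delay might seem to hasten evictions. We show that it does not raise the forwarding rate of any object.

We use Meyer's time-change theorem [13]. Suppose that finitely many counting processes, adapted to one filtration, have no common jumps and have continuous compensators tending to infinity. Then the values of the compensators at the respective first jumps are independent unit exponentials.

Suppose an Interest for $i$ is forwarded at time $s$. Put $t_0=s+D$, and let $t_1<t_2<\cdots$ be the times of the Interests for $i$ after $t_0$. The windows $W_r=(t_{r-1},t_r]$ have independent exponential lengths $G_r$ of rate $\lambda_i$. Condition on the history up to $s$ and on all Interests for $i$.

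For $j\ne i$, call a time $u$ *$r$-live* for $j$ if one of the following holds:

- **Type A:** $j$ is absent just before $u$, and $u+D\in W_r$.
- **Type B:** $j$ is cached just before $u$, and $u\in W_r$.

Object $j$ is touched in $W_r$ exactly when one of its Interests arrives at an $r$-live time. All live times exceed $s$, and liveness is predictable. For fixed $j$, no time is live for two values of $r$.

The processes counting live Interests, indexed by $(j,r)$, therefore have no common jumps. Process $(j,r)$ has intensity $\lambda_j$ at $r$-live times and zero otherwise. Continue it after $t_r$ by an independent Poisson process, and let $E_{j,r}$ be its compensator at its first jump. By Meyer's theorem, the $E_{j,r}$ are independent unit exponentials, whatever the values we conditioned on.

The key observation is that

$$
j\text{ is touched in }W_r\quad\Longrightarrow\quad E_{j,r}\le\lambda_jG_r . \tag{2}
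$$

To see this, let $u^*$ be the time of the first $r$-live Interest for $j$. Suppose that a type A time $u$ precedes a type B time $u'\le u^*$. Then $j$ was forwarded at some $u''\in[u,u'-D]$. Since $u+D\le u''+D\le u'$, that Interest was $r$-live, contradicting the choice of $u^*$.

So either all live times up to $u^*$ are of type A and lie in $W_r-D$, or they all lie in $W_r$. In both cases their total length is at most $G_r$, which proves (2).

Let $U_{i,r}$ be the $C$-th smallest of the numbers $E_{j,r}/\lambda_j$, $j\ne i$. These variables are independent copies of $U_i$, independent of the $G_r$. Let $\kappa$ be the first $r$ with $U_{i,r}\le G_r$, so that $\mathbb E\kappa=1/\mu_i$.

By (2), fewer than $C$ other objects are touched in each window $W_r$ with $r<\kappa$. The Interests at $t_1,\dots,t_{\kappa-1}$ are therefore hits. Given the past, the time until $i$ is next forwarded thus dominates $D+G_1+\dots+G_\kappa$. By Wald's identity, this variable has mean $D+1/(\lambda_i\mu_i)$. Comparison with a renewal process shows that the long-run forwarding rate of $i$ satisfies

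$$
\phi_i\le\frac{\lambda_i\mu_i}{1+D\lambda_i\mu_i}. \tag{3}
$$

### B. Bounding the Popularity of Missed Objects

Put $R_i=(1-\mu_i)/(\lambda_i\mu_i)$, so that $\mu_i=1/(1+\lambda_iR_i)$. We claim that $\lambda_i\ge\lambda_j$ implies $R_i\ge R_j$.

Birnbaum, Esary and Marshall [14] proved that a coherent system of independent exponential components has an increasing failure rate average. In particular, $-t^{-1}\ln\mathbb P(U_j>t)$ is nondecreasing in $t$. Hence

$$
\Delta(t)=\mathbb P(U_j>t)-e^{-t/R_j}
$$

changes sign at most once, from positive to negative. Moreover,

$$
\lambda\int_0^\infty e^{-\lambda t}\Delta(t)\,dt=\frac1{1+\lambda R_j}-\mathbb E\,e^{-\lambda U_j}.
$$

The integral vanishes at $\lambda=\lambda_j$. Passing to $\lambda=\lambda_i$ multiplies the integrand by a positive nonincreasing function, so the integral becomes nonnegative.

Also, $U_i$ stochastically dominates $U_j$, because it uses the slower clock $j$ in place of clock $i$. Therefore

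$$
\mu_i\le\mathbb E\,e^{-\lambda_iU_j}\le\frac1{1+\lambda_iR_j},
$$

which proves the claim.

Now apply Chebyshev's sum inequality to the similarly ordered sequences $\lambda_i$ and $R_i$, with weights $\lambda_i\mu_i$. Since $\sum_i\lambda_i\mu_iR_i=C$, it gives

$$
C\sum_i\lambda_i^2\mu_i\le\Big(\sum_i\lambda_i\mu_i\Big)\Big(\sum_i\lambda_i(1-\mu_i)\Big)\le\frac{\Lambda^2}4 . \tag{4}
$$

For a cache that permanently stores the $C$ most popular objects, (4) is a standard bound in sparse approximation [15]. We have shown that LRU obeys it with the same constant. A related monotonicity, that $(1-\mu_i)/\lambda_i$ decreases with popularity, is due to Yu [16].

### C. Bounding the Interest Aggregation Probability

Each download of $i$ collects $\lambda_iD$ aggregated Interests on average. The aggregation probability is thus

$$
a=\sum_i\frac{\lambda_i}{\Lambda}\,D\phi_i\le\frac{y}{1+y},\qquad y=\frac D\Lambda\sum_i\lambda_i^2\mu_i ,
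$$

by (3) and Jensen's inequality. By (4), $y\le\sigma/4$.

For the opposite direction, take $N$ equally popular objects and put $c=C/N$. The hit probability is $c$, and each forwarded Interest collects $\sigma c$ aggregated ones on average. So $a=\sigma c(1-c)/(1+\sigma c)$. Choosing $c=1/2$, or letting $c\to1/(1+\sqrt{1+\sigma})$, completes the proof of our first result.

**Theorem 1.** *Consider an LRU router with Poisson input and a common constant download delay, and let $\sigma=\Lambda D/C$. For every capacity and every popularity profile,*

$$
a\le\frac{\sigma}{4+\sigma}.
$$

*Flat catalogs achieve $\sigma/(4+2\sigma)$ for every $C$, and approach $\dfrac{\sqrt{1+\sigma}-1}{\sqrt{1+\sigma}+1}$ as $C\to\infty$.*

Letting $\sigma\to0$ shows that the constant 4 is optimal for every $C$. With $z=\sqrt{1+\sigma}$, the ratio of the upper bound to the limiting lower bound is $(z+1)^2/(z^2+3)$, which is at most $4/3$ at every load.

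## III. The Exact Worst Case in Hierarchical CCN Networks

We use the topology of [1], a complete $k$-ary tree with the producer at the root and $L\ge2$ levels of routers. Every link takes time $\delta/2$ in each direction. Every router has a PIT, and it answers all waiting Interests when the object arrives.

Each edge router has an LRU cache of capacity $C$ and receives independent Poisson demand of total rate $\lambda$. Edge $v$ may have its own rates $\lambda_{v,i}$, positive for more than $C$ objects of a finite catalog. The other routers may have any capacities and any online caching policies. *Edge caching* means that they have no CS.

The *aggregation percentage* [1] is the fraction of consumer Interests that are aggregated anywhere. It suffices to study one top-level router and the $K=k^{L-1}$ edges below it. Put

$$
\Lambda=K\lambda,\qquad\sigma=\Lambda\delta/C,
$$

and choose the time unit so that $\delta=1$. A download takes time 1 at the top and, by induction down the tree, at most $L$ anywhere. We fix $L$ and $\sigma$ and let $k,C\to\infty$.

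Two difficulties arise. The miss streams of different edges are dependent, because their delays depend on shared routers. The estimates must also be uniform over all profiles. We handle both by bounding aggregation through a function of the consumer demand alone.

### A. Counting Aggregated Interests

For a finite set $P$ of times, let $X_d(P)$ be $|P|$ minus the least number of closed intervals of length $d$ that cover $P$. Three properties follow directly.

1. Adding a point increases $X_d$ by 0 or 1.
2. $X_d$ is superadditive over disjoint sets, and additive over sets that are more than $d$ apart.
3. $X_d(P)$ is at most the number of points that have a predecessor within distance $d$.

Let $P$ be the arrival times of the Interests for one object at a router whose downloads take at most $d$. The intervals that start at forwarded Interests cover all the misses. By property 1, the router therefore aggregates at most $X_d(P)$ Interests.

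Equality holds if the router has no CS and its downloads take exactly $d$. In that case the forwarded Interests are almost surely more than $d$ apart, so their intervals form a minimum cover.

Define the convex function $g(m)=m^2/(1+m)$. For a Poisson process $\Pi$ of rate $m$ on $[0,B]$, with $B>1$, we have

$$
(B-1)\,g(m)\le\mathbb E X_1(\Pi)\le B\,g(m). \tag{5}
$$

To prove this, feed the process to a cacheless router with delay 1. Let $\nu(t)$ be the expected number of Interests forwarded by time $t$. The expected number aggregated is $mt-\nu(t)$, and it lies between $m\nu(t-1)$ and $m\nu(t)$. This gives $\nu(t)\ge mt/(1+m)$, and both inequalities follow.

### B. Filtering by the Edge Routers

We use a working-set estimate in the spirit of [7], [8]. Fix $\varepsilon\in(0,1/2]$ and define $T_v$ by

$$
\sum_i\big(1-e^{-\lambda_{v,i}T_v}\big)=(1-\varepsilon)C .
$$

Then $T_v\ge(1-\varepsilon)C/\lambda\ge K/(2\sigma)$.

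Call a consumer Interest at $v$ *fresh* if its object was not requested at $v$ in the preceding $T_v$ time units. For this definition only, extend the demand to negative times. The fresh Interests for $i$ at $v$ form a stationary process of rate

$$
m_{v,i}=\lambda_{v,i}e^{-\lambda_{v,i}T_v}\le 1/T_v\le2\sigma/K .
$$

These processes are independent, and the points of each are at least $T_v$ apart.

Call an Interest *exceptional* if its edge forwards it although it is not fresh. Suppose this happens at a time $t>T_v$. The object was touched at or after time $t-T_v$ and then evicted, so $C$ other objects were touched in $[t-T_v,t]$. All of them were requested at $v$ in $[t-T_v-L,t]$.

The number of other objects requested in that interval is a sum of independent Bernoulli variables. For large $k$, its mean is at most $(1-\varepsilon)C+\lambda L\le(1-\varepsilon/2)C$. By Chebyshev's inequality, the exceptional Interests for $i$ at $v$ have rate at most $\eta\lambda_{v,i}$, where

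$$
\eta=\frac4{\varepsilon^2C}.
$$

*The edge level.* Each object is forwarded at rate at most $2\sigma/K+\eta\lambda=O(1/K)$. Each download of $i$ collects at most $\lambda_{v,i}L$ Interests on average. So the edges aggregate a fraction $O(1/K)$ of all Interests.

*Intermediate levels.* Up to a common time shift, every Interest that reaches an interior router is fresh or exceptional. By property 1, the exceptional ones contribute a fraction at most $\eta$ per level.

A router below the top serves at most $K/k$ edges. Once $T_v>L$ for all $v$, a fresh Interest can have a fresh predecessor within distance $L$ only from another edge. This has probability at most $2\sigma L/k$. Applying property 3 and taking $\varepsilon=1/2$, we get

$$
\text{fraction aggregated below the top level}=O(1/k+1/C), \tag{6}
$$

with a constant that depends only on $\sigma$ and $L$.

*The top level.* Return to general $\varepsilon$. Cut time into blocks of fixed length $B>1$, and take $k$ so large that $B/T_v\le\varepsilon$ for all $v$. In one block, edge $v$ has at most one fresh Interest for $i$. It occurs with probability $p=m_{v,i}B\le\varepsilon$, and its position is uniform.

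Since $1-e^{-p/(1-\varepsilon)}\ge p$, this point can be coupled to lie in a Poisson process of rate $m_{v,i}/(1-\varepsilon)$. By independence, all fresh Interests for $i$ in the block can be coupled to lie in a Poisson process of rate $\sum_v m_{v,i}/(1-\varepsilon)$.

Delete the points in the first time unit of every block. This costs at most a fraction $1/B$ of all Interests, and it makes $X_1$ additive over blocks. Now use (5), the inequality $g(m/(1-\varepsilon))\le g(m)/(1-\varepsilon)^2$, and the convexity of $g$. The fraction aggregated at the top is at most

$$
\eta+\frac1B+\frac1{(1-\varepsilon)^2}\cdot\frac1K\sum_v\ \frac1\Lambda\sum_i g(Km_{v,i}). \tag{7}
$$

### C. Finding the Worst Popularity Profile

Fix an edge $v$ and put $\theta=K/T_v$. Define

$$
w(x)=\frac{\theta xe^{-x}}{1+\theta xe^{-x}},\qquad f(x)=e^{-x}w(x),\qquad V(x)=\frac{1-e^{-x}}x=\int_0^1e^{-sx}\,ds .
$$

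Let $\xi$ take the value $\lambda_{v,i}T_v$ with probability $\lambda_{v,i}/\lambda$. Then

$$
\frac1\Lambda\sum_ig(Km_{v,i})=\mathbb Ef(\xi),\qquad\frac\theta{\mathbb EV(\xi)}=\frac\sigma{1-\varepsilon}.
$$

We show that $\xi$ can be replaced by a constant. The function $w$ is increasing and concave on $[0,1]$, and decreasing afterwards. Hence $e^xf'(x)=w'(x)-w(x)$ is positive at 0, decreasing on $[0,1]$, and negative on $[1,\infty)$. So $f$ increases up to some $\hat x<1$ and then decreases.

On $[0,\hat x]$, the ratio

$$
\frac{f'(x)}{-V'(x)}=\frac{w'(x)-w(x)}{\int_0^1se^{(1-s)x}\,ds}
$$

has a nonnegative decreasing numerator and an increasing denominator. Thus $f$ is a concave function of $V$ on this range.

Put $\hat\xi=\min(\xi,\hat x)$, and define $x_0\in(0,\hat x]$ by $V(x_0)=\mathbb EV(\hat\xi)$. Truncating $\xi$ decreases neither $f(\xi)$ nor $V(\xi)$. With Jensen's inequality, this gives

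$$
f(x_0)\ge\mathbb Ef(\xi),\qquad V(x_0)\ge\mathbb EV(\xi).
$$

Finally, set $c=1-e^{-x_0}$ and $\sigma_0=\theta/V(x_0)\le\sigma/(1-\varepsilon)$. Then $\theta x_0e^{-x_0}=\sigma_0c(1-c)$, so

$$
\mathbb Ef(\xi)\le f(x_0)=\frac{\sigma_0c(1-c)^2}{1+\sigma_0c(1-c)}\le F\Big(\frac\sigma{1-\varepsilon}\Big).
$$

Substitute this in (7) and add (6). Let $k,C\to\infty$, then $B\to\infty$ and $\varepsilon\to0$. The aggregation percentage is at most $F(\sigma)+o(1)$, uniformly over all profiles and interior caches.

### D. Attaining the Bound

Let $c$ be the maximizer in (1). Use edge caching, and give all edges the same $N=\lceil C/c\rceil$ equally popular objects. Fix $x>-\ln(1-c)$, and now define freshness with $T=xN/\lambda$. This time tends to infinity with $k$.

Consider a fresh Interest at time $t>T$. Its object is not pending and has not been touched since $t-T+L$. Every object requested at that edge in $(t-T+L,\,t-L)$ is touched in $(t-T+L,\,t)$. The number of these objects is binomial, with mean

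$$
(1+o(1))\,C\,\frac{1-e^{-x}}c .
$$

Since $1-e^{-x}>c$, this number exceeds $C$ with probability $1-o(1)$. The edge then forwards the Interest. By (6), all but a fraction $o(1)$ of the fresh Interests reach the top.

In a block of length $B$, the fresh Interests for one object are a binomial number of independent uniform points. They converge in total variation to a Poisson process of rate $\sigma ce^{-x}$.

The top router aggregates exactly $X_1$ of its input. By properties 1 and 2, Fatou's lemma and (5), the aggregation percentage is at least

$$
\Big(1-\frac1B\Big)\frac{g(\sigma ce^{-x})}{\sigma c}-o(1).
$$

As $B\to\infty$ and $e^{-x}\to1-c$, the main term tends to $F(\sigma)$. We have proved the following.

**Theorem 2.** *Fix $L\ge2$ and $\sigma>0$. Consider the trees above, with Poisson demand, LRU edge caches and $k^{L-1}\lambda\delta/C=\sigma$. Let $k$ and $C$ tend to infinity at any relative speed.*

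*(a) The supremum of the aggregation percentage over all catalogs, popularity profiles and interior caches tends to $F(\sigma)$. Edge caching with a flat catalog attains this limit.*

*(b) Uniformly over these choices, the fraction of Interests aggregated below the top level is $O(1/k+1/C)$.*

Part (b) confirms, in this regime and for every profile, the observation in [1] that substantial aggregation occurs only near the producer.

## IV. Performance Evaluation

We first compare the algorithm of [1] with the exact behavior of one family of networks. We then evaluate the bounds of the previous sections. Neither part relies on simulation.

### A. Comparison of the Iterative Model with the Exact Dynamics

The algorithm of [1] treats the input of every router as Poisson, on the grounds that it superposes many streams. However, a PIT answers all waiting children at the same instant, and this can keep their streams synchronized. The effect resembles the synchronization of routing messages [17] and cache stampedes [18].

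*The network.* Take $L=2$, $\delta=1$ and $k\ge300$. The edge routers have PITs but no CS. Their parent has an LRU cache of capacity $2n$. All edges see the same profile:

- There are $n$ *hot* objects, each requested at an integer rate $\beta$ at every edge.
- There are $n^3$ equally popular *cold* objects, with total rate $10n$ over the $k$ edges.

We fix $k$, then take $\beta$ large, and then take $n$ large.

*The prediction.* Given input rates $m_i$ and delays $d_i$ at a router, the algorithm computes

$$
h_i=\frac{e^{m_iT}-1}{m_id_i+e^{m_iT}},\qquad
a_i=\frac{m_id_i}{m_id_i+e^{m_iT}},\qquad
r_i=\frac{d_i(1+m_id_i/2)}{m_id_i+e^{m_iT}} .
$$

These are the hit probability, the aggregation probability and the response time. The value of $T$ makes $\sum_ih_i$ equal to the capacity. The parent's input rate is $km_i(1-h_i)(1-a_i)$. A child's delay is $\delta$ plus its parent's response time from the previous iteration.

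In our network the parent has $d_i=1$, so $r_i\le1$. The initial value of $r_i$ is also 1. At every iteration, therefore, the edges have $T=0$ and delays of at most 2. Each hot object then reaches the parent at a predicted rate $m_i\ge k\beta/(1+2\beta)\ge k/3$. Cold objects make up at most a fraction $30/k$ of the predicted input.

The cold objects must fill at least $n$ slots, and $h_i\le m_iT$. So the parent has $T\ge1/10$. For a hot object and $k\ge300$,

$$
1-h_i\le(1+m_i)e^{-m_i/10}\le2/k .
$$

The predicted hit probability at the parent is thus at least $1-32/k$.

*The true eviction times.* Shift the consumer processes by $1/2$, so that all times are read at the parent. Consider a period $[t_0,t_0+H]$ with $t_0\ge10$ and $H=\beta^5$. Cut $[t_0-5,\,t_0+H+5]$ into cells of length $0.01$.

With probability tending to 1 as $n\to\infty$, every cell holds between $0.09n$ and $0.2n$ cold Interests, and all these Interests are for distinct objects. Assume this event. Each cold Interest after $t_0-3$ then reaches the parent and causes a touch, either at once or one time unit later. Two facts follow within the period.

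**(i)** *A hot object stays cached for at least $0.01$ after a touch.* An interval of that length contains at most $0.8n$ cold touches, and there are fewer than $n$ other hot objects.

**(ii)** *An object that is untouched during an interval $I$ of length $1/2$ is not cached at the end of $I$.* The interval $I-1$ contains 49 cells, hence more than $4n$ cold Interests. Those that hit are for objects already cached at the start of $I-1$, so there are at most $2n$ of them. The others complete their downloads in $I$.

*One miss locks the children in step.* Fix a hot object. If the parent answers a child at time $s$, that child's next Interest arrives at the first point of its Poisson process after $s+1$. With probability $1-O(kHe^{-\beta/200})$, none of these $k$ Poisson processes has a gap of length $0.01$ in the period. Assume this event too.

Suppose the parent forwards the object at a time $u\in[t_0+1,\,t_0+H-3]$. Every answer is a touch, so by (i) no child was answered in $(u-0.01,u)$. Every child's next Interest therefore arrives in $[u,u+1)$. Of these $k$ Interests, $k-1$ are aggregated, and all are answered at time $u+1$.

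No further Interest arrives before $u+2$, and by (ii) the object has been evicted by then. It is forwarded again in $(u+2,\,u+2.01)$. This pattern repeats until the end of the period.

*A first miss comes early.* Suppose the object is not forwarded in $[t_0+1,\,t_0+\beta^4]$. From $t_0+2$ until the end of that interval, every Interest is then answered at once. The children's Interests coincide with those of $k$ *free* processes. A free process waits for an initial time $b\in[0,1]$ plus an exponential time of rate $\beta$. Its later gaps are 1 plus independent exponential times of rate $\beta$.

Given the past at $t_0+2$, the free processes are independent. We show that they are likely to leave a common gap of length $1/2$.

Start one free process at time 0, and put $t^*=\beta^3+\beta^2+\beta^{3/4}$. Its $\beta^3$-th point is $Y=b+\beta^3-1+\Gamma$, where $\Gamma$ is a gamma variable with mean $\beta^2$ and variance $\beta$. As $\beta\to\infty$, the following hold uniformly in $b$.

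- By Chebyshev's inequality, $t^*-2\beta^{3/4}<Y<t^*$ with probability $1-o(1)$.
- The density of $\Gamma$ is unimodal with maximum $O(\beta^{-1/2})$. So the fractional part of $Y-t^*$ lies in $(0.5,0.9)$ with probability $0.4+o(1)$.
- By Markov's inequality, the next $\lceil3\beta^{3/4}\rceil$ exponential times total less than $0.1$ with probability $1-o(1)$.

When all three events occur, the process avoids $[t^*,t^*+1/2]$. For large $\beta$, all $k$ processes therefore avoid this interval with probability at least $3^{-k}$, from any starting state.

At least $\beta/2-2$ successive trials of length $2\beta^3$ fit in $[t_0+2,\,t_0+\beta^4-3]$. A common gap thus occurs with probability $1-o(1)$. By (ii), the gap evicts the object. The next Interest arrives within $1.01$ time units and is forwarded. Hence, with probability $1-o(1)$, the object is forwarded in $[t_0+1,\,t_0+\beta^4]$.

*The count.* Each child sends at most one Interest per time unit for a given object, and $\beta^4=o(H)$. So the start of the period and the excluded events contribute $o(H)$ expected Interests per hot object.

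Per hot object and period, the expected number aggregated is thus at least $(k-1)H/2.01-o(H)$. The expected number not aggregated is at most $H/2+o(H)$. Cold traffic adds at most $10H$ Interests per hot object. These estimates are uniform in $t_0$, so the long-run fraction not aggregated is at most

$$
\frac{10.5}{10.5+(k-1)/2.01}+o(1)<\frac{22}k .
$$

**Theorem 3.** *Let $k\ge300$, let $\beta$ be sufficiently large given $k$, and let $n$ be sufficiently large given both. Consider the two-level tree above, with cacheless edges and Poisson demand. Every iteration of the algorithm of [1] predicts a hit probability of at least $1-32/k$ at the parent. In fact, the parent aggregates at least a fraction $1-22/k$ of the Interests it receives.*

### B. Numerical Evaluations

Differentiating in (1) gives a parametric form of the worst-case curve:

$$
\sigma=\frac{1-3c}{c^2(1-c)},\qquad F(\sigma)=\frac{(1-c)(1-3c)}{1-2c},\qquad 0<c<\tfrac13 .
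$$

We have $F(\sigma)\le4\sigma/27$, and the ratio of the two sides tends to 1 as $\sigma\to0$. At light load, the worst catalog is about three times the size of an edge cache.

**Table I. Worst-case fraction of aggregated Interests.**

| $\sigma$ | 0.1 | 0.3 | 1 | 3 | 10 |
|---|---|---|---|---|---|
| One router, upper bound | 2.4% | 7.0% | 20.0% | 42.9% | 71.4% |
| One router, flat catalog, $C\to\infty$ | 2.4% | 6.5% | 17.2% | 33.3% | 53.7% |
| Tree, exact limit $F(\sigma)$ | 1.4% | 4.2% | 12.2% | 27.1% | 49.3% |

The default network of [1] has $k=10$, $L=3$, $\lambda=10^5$ per second, $\delta=30$ ms and $C=10^5$, so $\sigma=3$. Since Theorem 2 is asymptotic, we add a weaker bound that holds at every size.

Use edge caching with $N$ equally popular objects, and put $c=C/N$. A fraction $c$ of the Interests hit at the edge. The Interests for one object that a top router forwards are at least $\delta$ apart, and they are a subset of a Poisson process of rate $\Lambda/N$. Greedy selection gives the largest such subset. So at most a fraction $1/(1+\sigma c)$ of the Interests reach the producer. All the others are aggregated, and therefore

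$$
\text{aggregation percentage}\ \ge\ 1-c-\frac1{1+\sigma c}.
$$

For the default network with $N=400{,}000$, this bound is $5/28>17\%$. For the same caches and a large Zipf catalog, [1] reports just under 5%.

## V. Final Remarks and Conclusions

Under Poisson demand and constant link delays, our results show that:

1. A single LRU router aggregates few Interests, whatever the popularity profile, if its cache is large compared with the number of Interests per download delay.
2. In fixed-depth trees of high arity with large LRU edge caches, the worst case is $F(\sigma)$, and it is concentrated at the top level.
3. The small percentages found in [1] depend on the workload chosen there, and cannot be extended to all profiles on the same network.
4. High arity alone does not justify treating a router's input as Poisson.

These conclusions have limits. For a single router at fixed load, we determine the worst case only within a factor of $4/3$ for large $C$. The example in Theorem 2 uses edge caching, so the worst case for a prescribed nonzero interior budget may be smaller. Theorem 3 uses cacheless edges and a non-Zipf profile, and it does not contradict the simulations in [1]. Temporal locality, which [5] found to increase aggregation, lies outside our model.
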